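\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\vars}{\mathit{vars}}
\newcommand{\tab}{\mathit{tab}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Anti-unification in Constraint Logic Programming:\\ NP-completeness by Truth Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Anti-unification looks for the structure that two goals have in common. Yernaux and Vanhoof's main theorem on anti-unification in CLP states that it is NP-complete to decide whether one goal becomes a subset of another under an injective renaming of its variables. We give a proof of a few lines whose only outside ingredient is the NP-completeness of 3-SAT. The first goal is the Boolean formula itself, and the second lists the true rows of the truth tables of its clauses. The argument rests on a known device for making a map injective, and it needs no graph problem and no gadget. A second application, with a small gadget, shows that the problem remains NP-complete when the goals use a single binary predicate and no constants or functors.
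\end{abstract}

\section{Introduction and motivation}

To anti-unify two goals is to find a third goal that is more general than both. In constraint logic programming (CLP) a goal is a set of atoms and constraints, and \citet{yv19} call one goal more general than another if an injective renaming of variables turns it into a subset of the other. For instance, $\{p(X,Y),q(Y)\}$ is more general than
\[
\{p(A,B),\ p(B,C),\ q(C)\},
\]
as we see by renaming $X$ to $B$ and $Y$ to $C$. The main theorem of their paper (Theorem~1 there) is that testing this relation, a problem they name MCGP, is NP-complete. It is their reason for computing $k$-swap stable generalizations instead of largest ones. The statement reappears, for injective substitutions as well, in \citep{yv22}.

The proof in \citep{yv19} encodes two graphs as goals and appeals to the hardness of induced subgraph isomorphism. It needs a small repair, described in Section~\ref{sec:evaluation}, and the natural repair is to start from ordinary subgraph isomorphism or from its special case, the clique problem. These problems, however, are themselves special cases of MCGP in another notation. The hardness is then established in the cited reduction from satisfiability to cliques \citep{cook,karp}. That reduction, followed by the encoding, is the simplest earlier proof from satisfiability that we know.

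In this work we remove both steps. A Boolean formula already is a CLP goal, so it needs no encoding. Moreover, whatever generalizes a satisfiable goal is satisfiable. It is therefore enough to write down a goal that is always satisfiable, and that contains a renamed copy of the formula whenever the formula has a solution. The truth tables of the clauses form such a goal, once we write a variable $X^d$ for the entry ``$X$ has value $d$''.

Both ideas behind this construction are known. Testing satisfiability by matching against a table of true facts is standard for conjunctive queries \citep{cm} and for the $\theta$-subsumption of \citet{plotkin}, which is NP-complete \citep{kn,kl}. In those settings many variables may be sent to the same value, which a renaming forbids. The remedy is to replace a map $h$ by the injective map $x\mapsto(x,h(x))$. \citet{fg} use it to reduce the homomorphism problem to the embedding problem, and theirs is the argument closest to ours. Our contribution is to observe that for CLP goals the two ideas merge into one definition, which gives the whole theorem, side conditions included.

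Section~\ref{sec:preliminaries} fixes the notation and states the problem. Section~\ref{sec:reduction} proves the theorem and then its refinement to one binary predicate. Section~\ref{sec:evaluation} compares the proof with the earlier ones, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Constraint logic programming essentials}

A \emph{context} provides constants, functors, predicate symbols (among them $=$) and infinitely many variables. A \emph{literal} is a constraint, that is a constraint predicate applied to terms, or an atom, that is a program predicate applied to variables. A \emph{goal} is a finite set of literals. We write $\vars(E)$ for the set of variables of a literal or goal $E$. As in \citep{yv19}, literals are compared as they are written, so that no symbol is treated as commutative.

An \emph{interpretation} over a set $D$ reads the constants, functors and predicate symbols under consideration as elements, functions and relations on $D$. A \emph{valuation} maps variables to $D$. It \emph{satisfies} a goal if it makes each literal true, and a goal is \emph{satisfiable} if some valuation satisfies it.

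In the \emph{Boolean context} we have the symbols $0$, $1$, $\neg$, $\vee$ and $=$, with their usual interpretation over $D=\{0,1\}$. A \emph{signed variable} is a term $X$ or $\neg X$, where $X$ is a variable. A \emph{3-clause} is a constraint $(s_0\vee s_1\vee s_2)=1$, where the $s_i$ are signed variables. The only result that our proofs cite is the following.

\begin{quote}
\textbf{Cook's theorem} \citep{cook,karp}. The problem 3-SAT, of deciding whether a finite set of 3-clauses is satisfiable, is NP-complete.
\end{quote}

\subsection{Generalization principles}

A \emph{renaming} of a goal $G$ is an injective map $\rho$ from $\vars(G)$ to variables, and $G\rho$ is the result of replacing every variable $X$ by $\rho(X)$. Since only the variables change, a valuation $w$ satisfies $G\rho$ exactly when $w\circ\rho$ satisfies $G$. The same holds for single literals. The next two notions are those of \citet{yv19}.

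\begin{definition}[Generalization]
We write $G\preceq G'$, and say that $G$ \emph{generalizes} $G'$, when $G\rho\subseteq G'$ for some renaming $\rho$ of $G$.
\end{definition}

\begin{definition}[MCGP]
An instance of the \emph{Maximal Common Generalization Problem} is a pair of goals $(G_1,G_2)$ that share no variable and satisfy $|G_1|\le|G_2|$. The question is whether $G_1\preceq G_2$.
\end{definition}

The answer is positive exactly when $G_1$ is a common generalization of the two goals of largest cardinality, hence the name. Note that the question is purely syntactic. Interpretations will serve only to build instances and to reason about them.

\section{Reduction algorithm}\label{sec:reduction}

Let us fix a goal $G$ and an interpretation over a finite set $D$. For every $X\in\vars(G)$ and $d\in D$ we take a variable $X^d$, called a \emph{copy} of $X$. The copies are pairwise distinct and do not occur in $G$. To a valuation $v$ of some of the variables of $G$ we associate the map
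\[
\rho_v : X\mapsto X^{v(X)}.
\]
It is injective, since different variables have different copies.

\begin{definition}[Table]
The \emph{table} of $G$ is the goal
\[
\tab(G)=\{A\rho_v \mid A\in G \text{ and } v:\vars(A)\to D \text{ satisfies } A\}.
\]
\end{definition}

The table is computed one literal at a time, with no need to know whether $G$ as a whole is satisfiable.

\begin{example}
In the Boolean context, abbreviate the constraint $t=1$ to $t$. The goal $G=\{X\vee Y,\ \neg X\}$ has the table
\[
\tab(G)=\{X^0\vee Y^1,\ \ X^1\vee Y^0,\ \ X^1\vee Y^1,\ \ \neg X^0\}.
\]
Renaming $X$ to $X^0$ and $Y$ to $Y^1$ sends $G$ into it, and the superscripts spell out the solution of $G$. The unsatisfiable goal $\{X,\neg X\}$, on the other hand, does not generalize its table $\{X^1,\neg X^0\}$.
\end{example}

\begin{proposition}\label{prop:table}
The goal $G$ is satisfiable if and only if $G\preceq\tab(G)$.
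\end{proposition}

\begin{proof}
$(\Rightarrow)$ If $v$ satisfies $G$, it satisfies each $A\in G$, so $G\rho_v\subseteq\tab(G)$.

$(\Leftarrow)$ The valuation $w:X^d\mapsto d$ satisfies every literal $A\rho_v$ of $\tab(G)$, because $w\circ\rho_v=v$ satisfies $A$. If $G\rho\subseteq\tab(G)$, then $w$ satisfies $G\rho$, so $w\circ\rho$ satisfies $G$.
\end{proof}

We can now prove the theorem of Yernaux and Vanhoof.

\begin{theorem}\label{thm:main}
MCGP is NP-complete.
\end{theorem}

\begin{proof}
The problem is in NP: guess a map $\rho:\vars(G_1)\to\vars(G_2)$, then check that it is injective and that $G_1\rho\subseteq G_2$.

For hardness, send a set $F$ of 3-clauses to the pair $(F,\tab(F))$. Each clause contributes between one and seven literals to the table, found by trying at most eight valuations, so the pair is computed in polynomial time. It is an instance of MCGP: the two goals share no variable, and $|F|\le|\tab(F)|$ because erasing superscripts maps $\tab(F)$ onto $F$. By Proposition~\ref{prop:table}, the instance is positive if and only if $F$ is satisfiable.
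\end{proof}

This completes the proof. The original statement leaves the context open, and each reduction picks its own symbols: $\mathit{node}/1$ and $\mathit{edge}/2$ in \citep{yv19}, the Boolean ones here. The following refinement shows that the choice does not matter.

\begin{theorem}\label{thm:binary}
Let $e$ be any binary predicate symbol. MCGP remains NP-complete when every literal has the form $e(X,Y)$ with $X$ and $Y$ variables. In particular, since $e$ may be $=$, it is NP-complete in every fixed context.
\end{theorem}

\begin{proof}
Membership in NP is as before. As MCGP is syntactic, we may interpret $e$ as we like. Take $D=\{0,1,a,b,c\}$ and let $e$ hold for these ten arcs:
\[
0\to1\to0,\qquad a\to b\to c\to a,\qquad
\text{all arcs from $\{a,b,c\}$ to $\{0,1\}$ except $a\to0$}.
\]
No arc returns from $\{0,1\}$ to $\{a,b,c\}$, so a closed walk stays on one of the two cycles. A closed walk of length two therefore goes round the first cycle, and one of length three goes round the second.

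Given a set $F$ of 3-clauses, let $G$ consist of the literals
\begin{align*}
&e(V_X,V_{\neg X}),\ e(V_{\neg X},V_X)
  &&\text{for } X\in\vars(F),\\
&e(W_{C,i},W_{C,i+1}),\ e(W_{C,i},V_{s_i})
  &&\text{for } C\in F \text{ and } i\in\mathbb{Z}/3\mathbb{Z},
\end{align*}
where $s_0,s_1,s_2$ are the signed variables of $C$. We claim that $F$ is satisfiable if and only if $G$ is.

$(\Rightarrow)$ Given a solution of $F$, give each $V_s$ the truth value of $s$. In each clause $C$ choose a true $s_i$, and give $W_{C,i},W_{C,i+1},W_{C,i+2}$ the values $a,b,c$. This satisfies $G$, as the missing arc $a\to0$ is not used.

$(\Leftarrow)$ In a solution of $G$, the remark on closed walks shows that $V_X$ and $V_{\neg X}$ have opposite values in $\{0,1\}$, and that for each $C$ some $W_{C,i}$ has the value $a$. Then $V_{s_i}$ has the value $1$. Giving each $X$ the value of $V_X$ thus satisfies $F$.

Every literal of $G$ has two distinct variables, so $|\tab(G)|=10\,|G|$. Hence $(G,\tab(G))$ is an instance of the required form, computed in polynomial time. By Proposition~\ref{prop:table}, it is positive if and only if $F$ is satisfiable.
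\end{proof}

\section{Proof evaluation}\label{sec:evaluation}

The proof in \citep{yv19} represents a graph by $\mathit{node}$ atoms for its vertices and $\mathit{edge}$ atoms for its edges. It asserts that one such goal generalizes another exactly when the first graph is isomorphic to an induced subgraph of the second. However, inclusion of goals preserves edges and need not preserve their absence.

\begin{example}
The goal of the path with edges $(1,2)$ and $(2,3)$ generalizes the goal of the triangle obtained by adding $(1,3)$. Yet the path is not an induced subgraph of the triangle. With the two graphs exchanged, the first has no more vertices than the second, but the condition $|G_1|\le|G_2|$ fails.
\end{example}

Both points are easily mended, for instance by starting from the clique problem. Written out from Cook's theorem, the mended proof runs as follows. Given $m$ clauses, one makes a vertex for each occurrence of a signed variable, and joins two occurrences if they lie in different clauses and are not complementary. A solution gives a clique of size $m$ by a choice of one true occurrence per clause. Conversely, a clique of size $m$ meets every clause by counting, and its members define a consistent partial valuation, which extends to a solution. One then encodes the complete graph on $m$ vertices and the constructed graph as goals, checks that renamings correspond to cliques, and deals with the case in which the first goal is the larger. Table~\ref{table:comparison} sets this beside our proof.

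\begin{table}[htbp]
\centering
\caption{Two proofs of Theorem~\ref{thm:main} from 3-SAT, for $m$ clauses}
\label{table:comparison}
\smallskip
\begin{tabular}{lll}
\hline
 & Through cliques & Through tables\\
\hline
Reductions & two & one\\
First goal & an encoded complete graph & the input itself\\
Solution to renaming & choose an occurrence per clause & $\rho_v$\\
Renaming to solution & count, check consistency, extend & $w\circ\rho$\\
Number of literals & $\Theta(m^2)$ & at most $8m$\\
\hline
\end{tabular}
\end{table}

The comparison measures both proofs from the same starting point. If the hardness of cliques or of Hamiltonian paths is taken as given, Theorem~\ref{thm:main} also follows in a few lines, but one has then assumed that a special case of MCGP is hard. Our proof assumes nothing about renamings, embeddings or subgraphs.

The route through cliques does yield a single binary predicate at once, whereas we need the additional argument of Theorem~\ref{thm:binary}. That argument is there only to keep Cook's theorem as the sole citation. A reader who grants the NP-completeness of graph 3-colouring \citep{gj} can replace it by one sentence: let $G$ have a literal $e(X,Y)$ for each edge, read $e$ as $\neq$ on three colours, and apply Proposition~\ref{prop:table}.

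\section{Conclusions and future work}\label{sec:conclusions}

Over a finite domain, a goal is satisfiable exactly when it generalizes its own table. Applied to a set of 3-clauses, this fact gives the NP-hardness of MCGP directly. Applied over a domain of five values, it gives the same result for one binary predicate, and hence in every context.

We have dealt only with the decision problem, and the results of \citet{yv19} on $k$-swap stability do not depend on how its hardness is proved. The construction may nevertheless be useful for testing their algorithm. For a satisfiable formula $F$, the largest common generalizations of $F$ and $\tab(F)$ have exactly $|F|$ literals, so the optimum is known without exhaustive search. How closely $k$-swap stable generalizations approach it on such pairs is a question for future work.

\end{document}
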